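\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[margin=2cm]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\title{Optimal Convergence Rates of Differential Equations with Hessian Terms
Corresponding to Optimization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f:\R^n\to\R$ be a $\mu$-strongly convex function with minimum value $f_*$.
Tabei and Tanaka (2025) searched by computer for the fastest members of a first-order
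and a second-order class of differential equations containing the Hessian of $f$.
Their principal result is the rate $f-f_*=\mathrm{O}(\e^{-\mu t/(1-\mu/L)})$ for a
first-order system with $L$-smooth $f$. We double this exponent and show that the new
exponent is optimal in that class.
We then study the second-order class $\ddot x+a(t)\dot x+b(t)\nabla^2f\,\dot x+\nabla f=0$,
where their best rate is $\mathrm{O}(\e^{-\sqrt\mu t})$. Over all smooth coefficients
$a\ge0$ and $b>0$, the optimal worst-case rate from rest is $\e^{-\mu t^2}$, up to an
absolute constant factor. If a bound must hold for all initial velocities and all large
times, the optimal rate is $\e^{-(1/2+\mathrm{o}(1))\mu t^2}$. The order $t^2$ of the
exponent remains optimal for every fixed $L>\mu$.
The upper bounds are elementary. Our main tool for the lower bounds is a procedure that
builds a slowly converging objective function from the given coefficients.
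\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the problem
\[
 \min_{x\in\R^n}f(x),
\]
where $f$ is $\mu$-strongly convex, with minimizer $x_*$ and minimum value $f_*$.
Many iterative methods for this problem turn into ordinary differential equations (ODEs)
as the step size tends to zero. Gradient descent gives $\dot x+\nabla f=0$, and
Nesterov's method gives a damped second-order equation \cite{SBC}.

\subsection{Continuous-Time Models with Hessian Terms}

Kamijima et al.~(2024)~\cite{Kamijima} placed these models in the two classes
\begin{gather}
 \dot x+b(t)\nabla^2f\,\dot x+\nabla f=0,\label{first}\\
 \ddot x+a(t)\dot x+b(t)\nabla^2f\,\dot x+\nabla f=0,\label{second}
\end{gather}
and asked which coefficients make $f(x(t))-f_*$ decay fastest.

\subsection{Search for Lyapunov Functions}

Building on Suh, Roh, and Ryu~(2022)~\cite{SRR}, Tabei and Tanaka~(2025)~\cite{TT}
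approached this question by enumerating Lyapunov functions symbolically. The result they
single out \cite[Theorem 7]{TT} is that, for $L$-smooth $f$, the system \eqref{first} with
$b=-1/L$ satisfies
\begin{equation}\label{old}
 f(x(t))-f_*=\mathrm{O}\bigl(\e^{-\frac{\mu}{1-\mu/L}t}\bigr).
\end{equation}
This is faster than the rate $\mathrm{O}(\e^{-2\mu t})$ of the gradient flow when $L<2\mu$,
so a Hessian term can accelerate convergence. In the class \eqref{second}, their best rate
is $\mathrm{O}(\e^{-\sqrt\mu t})$, both with and without a Hessian term.

\subsection{Motivation and Research Objective}

A search for Lyapunov functions produces only upper bounds. It cannot decide whether a rate
is limited by the class of ODEs or by the search, a question raised in
\cite[Section 3.2]{TT}. Our objectives are therefore
\begin{enumerate}
 \item to improve the rates of \cite{TT} in both classes, and
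 \item to prove lower bounds valid for time-dependent coefficients, whatever method of
 analysis is used.
\end{enumerate}
Table~\ref{summary} lists the results. Most of the work goes into the second objective.

\begin{table}[ht]
\centering
\caption{Rates of $f-f_*$. Optimality is over $b\ge-1/L$ in the first row, over
\eqref{A} in the second and fourth, and over $a\ge0$, $a+Lb\ge0$ in the third.}
\label{summary}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|c|c|l|}
\hline
Theorem & Setting & Rate in \cite{TT} & This paper & Optimality\\ \hline
\ref{T1} & \eqref{first}, $L$-smooth & $\e^{-\frac{\mu}{1-\mu/L}t}$
 & $\e^{-\frac{2\mu}{1-\mu/L}t}$ & Exact\\ \hline
\ref{T2} & \eqref{second}, from rest & $\e^{-\sqrt\mu t}$ & $\e^{-\mu t^2}$
 & Up to a constant factor\\ \hline
\ref{T2}, \ref{T3} & \eqref{second}, from rest, $L$-smooth & $\e^{-\sqrt\mu t}$
 & $\e^{-\mu t^2}$ & Order $t^2$ of the exponent\\ \hline
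\ref{T4} & \eqref{second}, any initial velocity & $\e^{-\sqrt\mu t}$
 & $\e^{-(\frac12-\mathrm{o}(1))\mu t^2}$ & Constant $\frac12$\\ \hline
\end{tabular}
\end{table}

\begin{rem}
As in \cite{Kamijima,TT}, time is normalized by setting the coefficients of $\nabla f$ and
of the leading term equal to one. Our fast second-order systems become stiff as $t$ grows,
and we make no claim about discrete algorithms. See \cite{USM} for a normalization that
accounts for stiffness.
\end{rem}

\subsection{Organization of the Paper}

Section~\ref{S2} fixes terminology and reviews known rates. Section~\ref{S3} describes our
method for lower bounds. Section~\ref{S4} treats the two classes in turn, and
Section~\ref{S5} handles arbitrary initial velocities by a restart scheme.
Section~\ref{S6} states what remains open. The appendices verify the construction of
Section~\ref{S3}.

\section{Convergence Rates of Continuous Dynamical Systems}\label{S2}

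\subsection{Mathematical Preliminaries}

\subsubsection{Notation}

Let $\mathcal S_\mu$ consist of all $C^2$ functions $f:\R^n\to\R$, for all $n$, with
$\nabla^2f\succeq\mu I$. For $L>\mu>0$, its subclass with $\nabla^2f\preceq LI$ is
$\mathcal S_{\mu,L}$. We use the standard inequalities
\begin{equation}\label{PL}
 \frac\mu2\|x-x_*\|^2\le f(x)-f_*\le\frac1{2\mu}\|\nabla f(x)\|^2 .
\end{equation}
We write $y_+=\max\{y,0\}$ and $\log^+y=(\log y)_+$, and $e_1$ is the first coordinate vector.

\subsubsection{Terminology}

The initial time is $0$. Unless stated otherwise, the coefficients of \eqref{second} satisfy
\begin{equation}\label{A}
 a,b\in C^2([0,\infty)),\qquad a(t)\ge0,\qquad b(t)>0\quad(t>0).
\end{equation}
The energy $E(t)=f(x(t))-f_*+\frac12\|\dot x(t)\|^2$ is then non-increasing.

\begin{dfn}[Worst-case rates]
For given $a$ and $b$, let $W_{\rm all}(T)$ be the supremum of $(f(x(T))-f_*)/E(0)$ over
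$f\in\mathcal S_\mu$ and solutions of \eqref{second} with $E(0)>0$. Let $W(T)$ be the same
supremum over solutions with $\dot x(0)=0$.
\end{dfn}

Replacing $(t,f,a,b)$ by $(\sqrt\mu t,f/\mu,a/\sqrt\mu,\sqrt\mu b)$ reduces these quantities
to the case $\mu=1$. In terms of $p=\dot x+b\nabla f$, equation \eqref{second} reads
\begin{equation}\label{p}
 \dot p=-ap+(\dot b+ab-1)\nabla f .
\end{equation}
This shows why a sign condition is needed. If $a$ could be negative, we could take any
positive $b$ with $b(t)=t$ near $0$ and put $a=(1-\dot b)/b$. Solutions from rest would
satisfy $\dot x=-b\nabla f$ and converge as fast as we please.

\subsection{Known Convergence Rates}

\begin{ex}[Systems without a Hessian term]
For $b=0$ and $a=3\sqrt{\mu/2}$, Aujol, Dossal, and Rondepierre~(2022)~\cite{ADR} obtained
the rate $\mathrm{O}(\e^{-\sqrt{2\mu}t})$. Worst-case exponents for constant $a$ are
determined in \cite{PT}. The sequel \cite{TT2} to \cite{TT} sharpens its subexponential rates
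for $a=r/t^\alpha$. For a quadratic function with known eigenvalues, Ghisi, Gobbino, and
Haraux~(2016)~\cite{GGH} showed that a pulsating $a(t)$ gives any prescribed rate. A lower
bound must therefore adapt the objective function to the coefficients.
\end{ex}

\begin{ex}[Hessian damping and time scaling]
Attouch et al.~(2022)~\cite{ACFR} proved exponential rates for \eqref{second} with constant
coefficients. Faster convergence is available if $\nabla f$ is multiplied by an unbounded
function of time \cite{ABCR,KL}. In particular, Karapetyants and L\'aszl\'o~(2026)~\cite{KL}
obtain Gaussian and faster rates, for systems outside the class \eqref{second}.
Attouch, Bo\c t, and Nguyen~(2022)~\cite{ABN} derive Hessian damping by differentiating a
time-rescaled gradient flow. Our upper bounds for \eqref{second} use that idea.
\end{ex}

We know of no earlier lower bound covering all time-dependent coefficients \eqref{A}.

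\section{Proposed Method}\label{S3}

In this section $\mu=1$. Given the coefficients and a final time $T$, we build an objective
function along its own trajectory as follows.
\begin{enumerate}
 \item Follow the solution for a one-dimensional quadratic, started from rest.
 \item If it converges markedly faster than $\e^{-t^2/2}$, deflect it into a new direction
 and stop it against a steep wall, at a controlled distance from the minimizer.
 \item Pass the subsequent motion to an unused coordinate, and repeat.
\end{enumerate}
Revealing coordinates one after another is the resisting-oracle idea of Nemirovski and
Yudin~\cite{NY}. Step 2 relies on the fact that Hessian damping makes impacts inelastic,
which is known from \cite{AABR,AMR}.

\subsection{The Scalar Equation}

For $f(x)=x^2/2$, equation \eqref{second} is
\begin{equation}\label{lin}
 \ddot\xi+(a+b)\dot\xi+\xi=0 .
\end{equation}
While $\xi>0$, the decay rate $r=-\dot\xi/\xi$ solves
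\begin{equation}\label{ric}
 \dot r=1-ar+r(r-b),
\end{equation}
and $\xi$ remains positive as long as $r$ remains bounded. Distinct solutions of \eqref{ric}
never meet. A solution that is non-negative at some time is positive afterwards and satisfies
$\dot r\le1+r^2$. Moreover, $\dot r\le1$ wherever $0\le r\le b$. If $h>0$ is an affine function
of slope one, then
\begin{equation}\label{log}
 \frac{\dd}{\dd t}\log\frac rh=\frac1r-\frac1h-a+r-b\le r-b
 \qquad\text{wherever }r\ge h .
\end{equation}
Let $\phi_s$ be the solution of \eqref{lin} with $\phi_s(s)=1$ and $\dot\phi_s(s)=0$, and put
$r_s=-\dot\phi_s/\phi_s$.

\subsection{Times at Which the Trajectory Can Be Stopped}

The next definition collects what Step 2 requires. The deflection takes place at time $\tau$,
and the impact at time $\sigma$.

\begin{dfn}[Stop]\label{stop}
Let $0\le s<\sigma$ and $0<\theta\le1$, and suppose that $\phi_s>0$ on $[s,\sigma]$. We call
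$\sigma$ a \emph{$\theta$-stop for $s$} if $b(\sigma)\le2r_s(\sigma)$ and there is
$\tau\in(s,\sigma)$ such that
\[
 b(\tau)<r_s(\tau),\qquad \int_\tau^\sigma r_s\,\dd t\ge\frac\theta2,\qquad
 \rho(\sigma)\le\e^{-\theta/2}r_s(\sigma).
\]
Here $\rho$ solves \eqref{ric} with $\rho(\tau)=b(\tau)$. It exists on $[\tau,\sigma]$ because
$0<\rho<r_s$.
\end{dfn}

\begin{lem}[Fast decay produces a stop]\label{L1}
Let $s\le u<\sigma$ and $\phi_s>0$ on $[s,\sigma]$. Let $h$ be affine with slope one and
$h(u)\ge r_s(u)$. If $r_s(\sigma)=\e^\theta h(\sigma)$ with $0<\theta\le1$, and
$b(\sigma)\le2r_s(\sigma)$, then $\sigma$ is a $\theta$-stop for $s$.
\end{lem}

\begin{proof}
Write $r=r_s$. By \eqref{log}, every positive solution $y$ of \eqref{ric} satisfies
\begin{equation}\label{logplus}
 \log^+\frac{y(t_2)}{h(t_2)}\le\log^+\frac{y(t_1)}{h(t_1)}+\int_{t_1}^{t_2}y\,\dd t
 \qquad(u<t_1\le t_2).
\end{equation}
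We have $\log^+(r/h)\to0$ as $t\downarrow u$; if $h(u)=0$, this follows from $r(u)=0$ and
$\dot r(u)=1$. Hence $\int_u^\sigma r\ge\theta$, and there is $v\in(u,\sigma)$ with
$\int_v^\sigma r=\theta/2$. By \eqref{logplus} on $[v,\sigma]$, we have $r(v)>h(v)$.

Solve \eqref{ric} backwards from $y(v)=h(v)$. Let $(\tau,v]\subset(u,v]$ be the maximal
interval on which $y$ exists and $0<y<b$, with $\tau=v$ if it is empty. On this interval
$\dot y\le1$, so $h\le y<r$. Thus $y$ extends to $\tau$, and $h(\tau)\le y(\tau)<r(\tau)$
because solutions do not meet. This excludes $\tau=u$. Therefore $y(\tau)>0$, and maximality
gives $b(\tau)\le y(\tau)<r(\tau)$.

It follows that $\rho(v)\le y(v)=h(v)$. Since $\rho<r$, inequality \eqref{logplus} yields
$\rho(\sigma)\le\e^{\theta/2}h(\sigma)=\e^{-\theta/2}r(\sigma)$.
\end{proof}

\subsection{Combination of Stops}

Any sequence of stops can be realized by a single objective function. The loss at each stop
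is bounded independently of the coefficients.

\begin{prop}\label{P}
Let $0=s_0<\dots<s_m\le T$, where $s_j$ is a $\theta_j$-stop for $s_{j-1}$, and suppose that
$\phi_{s_m}>0$ on $[s_m,T]$. Then
\begin{equation}\label{product}
 \sqrt{W(T)}\ \ge\ \phi_{s_m}(T)\prod_{j=1}^m\frac{\theta_j\,\phi_{s_{j-1}}(s_j)}{128(1+T-s_j)} .
\end{equation}
This remains true if $W$ is restricted to $C^\infty$ functions with bounded Hessian.
\end{prop}

The proof is given in Appendix~\ref{AppB}.

\section{Results}\label{S4}

\subsection{Continuous Dynamical System $\dot x+b(t)\nabla^2f\,\dot x+\nabla f=0$}

\begin{thm}[Optimal rate of the first-order class]\label{T1}
For $f\in\mathcal S_{\mu,L}$, every $C^1$ solution of
$\dot x-\frac1L\nabla^2f\,\dot x+\nabla f=0$ satisfies
\[
 f(x(t))-f_*\le\e^{-\frac{2\mu}{1-\mu/L}t}\,(f(x(0))-f_*).
\]
For every continuous $b\ge-1/L$, the solutions of \eqref{first} with $f(x)=\mu x^2/2$ satisfy
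the reverse inequality.
\end{thm}

\begin{proof}
The matrix $A=I-\nabla^2f/L$ satisfies $0\preceq A\preceq(1-\mu/L)I$, so
$A^2\preceq(1-\mu/L)A$. Since $\nabla f=-A\dot x$, inequality \eqref{PL} gives
\[
 2\mu(f-f_*)\le\|A\dot x\|^2\le\Bigl(1-\frac\mu L\Bigr)\ip{A\dot x}{\dot x}
 =-\Bigl(1-\frac\mu L\Bigr)\frac{\dd}{\dd t}(f-f_*).
\]
Integration proves the first claim. For the quadratic,
$\frac{\dd}{\dd t}f=-2\mu f/(1+\mu b)$ and $1+\mu b\ge1-\mu/L$.
\end{proof}

This doubles the exponent in \eqref{old} under the same hypotheses. In particular, the system
improves on the rate of the gradient flow for every $L$, and not only for $L<2\mu$. The proof
uses a bound on $\|\nabla^2f\,\dot x\|^2$, which is not among the operations of \cite{TT}.
The restriction $b\ge-1/L$ is natural, since otherwise \eqref{first} increases $f(x)=Lx^2/2$.

\subsection{Continuous Dynamical System $\ddot x+a(t)\dot x+b(t)\nabla^2f\,\dot x+\nabla f=0$}

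\begin{thm}[Optimal rate of the second-order class from rest]\label{T2}
The system
\begin{equation}\label{best}
 \ddot x+t\,\nabla^2f\,\dot x+\nabla f=0
\end{equation}
has $W(T)=\e^{-\mu T^2}$. There is an absolute constant $c>0$ such that all coefficients
satisfying \eqref{A} have
\[
 W(T)\ge c\,\e^{-\mu T^2}\qquad\text{for all }T>0 .
\]
\end{thm}

\begin{proof}
For \eqref{best}, equation \eqref{p} says that $\dot x+t\nabla f$ is constant. It vanishes for
solutions from rest, so $\frac{\dd}{\dd t}f=-t\|\nabla f\|^2\le-2\mu t(f-f_*)$, with equality
for $f(x)=\mu x^2/2$.

For the lower bound, let $\mu=1$ and $s_0=0$. Given $s=s_j$, put $\ell=T-s$ and
\[
 \vartheta(t)=\tfrac12\e^{1-t}+\tfrac12\e^{-\ell(\ell-t)/4}\qquad(1\le t\le\ell).
\]
When $\ell\ge1$, this function satisfies
\begin{equation}\label{barrier}
 \tfrac12\e^{-t(\ell-t)/2}\le\vartheta(t)\le1,\qquad \dot\vartheta\ge-\tfrac12,\qquad
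 \int_1^\ell t\vartheta(t)\,\dd t\le3 .
\end{equation}
The first inequality comes from the second summand if $t\ge\ell/2$, and from
$t-1\le t^2/2\le t(\ell-t)/2$ otherwise.

We have $r_s(s+t)\le\tan t$ for $0\le t\le1$, and $\tan1<\e^{1/2}$. Let $t$ be the smallest
number in $(1,\ell]$ with $r_s(s+t)=t\e^{\vartheta(t)}$, and set $s_{j+1}=s+t$ and
$\theta_{j+1}=\vartheta(t)$. If there is no such number, set $m=j$ and end the sequence.
At the first contact, the derivative of $\log(r_s(s+t)/t)$ is at least $\dot\vartheta(t)$.
Hence \eqref{log} gives $b\le r_s+\frac12\le2r_s$ at $s_{j+1}$. By Lemma~\ref{L1} with $u=s$ and
$h(s)=0$, the time $s_{j+1}$ is a $\theta_{j+1}$-stop for $s_j$.

Up to this stop, or up to $T$ if $j=m$, the bounds $\e^\vartheta\le1+2\vartheta$,
$\int_0^1(\tan t-t)\,\dd t<1$, and \eqref{barrier} give
\[
 \phi_s(s+t)=\exp\Bigl(-\int_s^{s+t}r_s\Bigr)\ge\e^{-t^2/2-7}.
\]
Put $\ell_j=T-s_j$ and $\Delta_j=s_j-s_{j-1}$. Then $\Delta_j>1$, $\ell_j\ge m-j$,
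$\theta_j\ge\frac12\e^{-\Delta_j\ell_j/2}$, and
$T^2=\ell_m^2+\sum_{j=1}^m(\Delta_j^2+2\Delta_j\ell_j)$. Proposition~\ref{P} therefore yields
\[
 \e^{T^2/2}\sqrt{W(T)}
 \ge\e^{-7}\prod_{j=1}^m\frac{\e^{\Delta_j\ell_j/2-7}}{256(1+\ell_j)}
 \ge\e^{-7}\prod_{j=1}^m\e^{\ell_j/4-14}
 \ge\exp\Bigl(\frac{m(m-1)}8-14m-7\Bigr),
\]
where we used $1+\ell_j\le4\e^{\ell_j/4}$ and $1024<\e^7$. The last expression is at least
$\e^{-407}$ for every $m$.
\end{proof}

We have not tried to optimize $c$. The system \eqref{best} involves neither $\mu$ nor $T$, yet
coefficients tuned to both gain at most a constant factor over it.

\subsection{The Second-Order Class with a Fixed Smoothness Constant}

The functions behind Theorem~\ref{T2} depend on $T$, and their smoothness constants may be
large. At the cost of a constant in the exponent, a single quadratic suffices. The next theorem
also admits vanishing or negative $b$, as long as $E$ is non-increasing for all convex
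$L$-smooth functions.

\begin{thm}[Lower bound on $\mathcal S_{\mu,L}$]\label{T3}
Let $a,b$ be continuous with $a\ge0$ and $a+Lb\ge0$, and put
$\Gamma=4L\tan\frac{\pi\mu}{2L}$. Let $x_\lambda$ solve \eqref{second} for $f(x)=\lambda x^2/2$
with $x_\lambda(0)=1$ and $\dot x_\lambda(0)=0$. Then
\[
 \max_{\mu\le\lambda\le L}x_\lambda(T)^2\ge\e^{-\Gamma T^2}
 \qquad\text{for }T>\frac6{5\sqrt\mu}.
\]
Moreover, some fixed $\lambda\in[\mu,L]$ satisfies
$\limsup_{T\to\infty}T^{-2}\log x_\lambda(T)^2\ge-\Gamma$.
\end{thm}

\begin{proof}
The function $\lambda\mapsto x_\lambda(T)$ is entire. In the strip
$0<\operatorname{Re}\lambda<L$ we have $\operatorname{Re}(a+\lambda b)\ge0$, so variation of
constants gives $|\dot x_\lambda(t)|\le|\lambda|\int_0^t|x_\lambda|$. Hence
$|x_\lambda(T)|\le\cosh(T\sqrt{|\lambda|})$. As $\operatorname{Re}\sqrt{2\lambda}\ge\sqrt{|\lambda|}$,
the analytic function
\[
 F_T(\lambda)=x_\lambda(T)\,\e^{-T\sqrt{2\lambda}}
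\]
satisfies $|F_T|\le1$ in the strip. Let $\lambda_0=36/(25T^2)<\mu$. The decay rate $r$ of
$x_{\lambda_0}$ obeys $\dot r\le\lambda_0+r^2$, so $x_{\lambda_0}(T)\ge\cos\frac65$ and
\[
 -\log F_T(\lambda_0)\le-\log\cos\tfrac65+\tfrac65\sqrt2<2.88=2\lambda_0T^2 .
\]
Put $K=\tan\frac{\pi\mu}{2L}$, $z=K^{-1}\tan\frac{\pi\lambda}{2L}$, and $w=z/\sqrt{1-z^2}$.
The map $\lambda\mapsto w$ takes the strip minus $[\mu,L)$ conformally onto
$\operatorname{Re}w>0$. For $y>1$, the boundary points $\pm\mathrm{i}y$ correspond to one point
$\lambda(y)\in(\mu,L)$. Let $z_0,w_0>0$ be the images of $\lambda_0$.

For a bounded analytic function in a half-plane, the logarithm of the modulus is at most the
Poisson integral of its boundary values \cite[Chapter II]{Garnett}. Since $|F_T|\le1$, we may
discard the boundary part $|y|\le1$ and obtain
\begin{equation}\label{poisson}
 \int_1^\infty\frac{-\log|F_T(\lambda(y))|}{T^2}\,\nu_T(y)\,\dd y\le2LK=\frac\Gamma2,
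 \qquad \nu_T(y)=\frac{LK}{\lambda_0}\cdot\frac{2w_0}{\pi(w_0^2+y^2)} .
\end{equation}
The total mass of $\nu_T$ is $\frac{LK}{\lambda_0}\cdot\frac2\pi\arcsin z_0\ge1$, and
$|x_\lambda(T)|\ge|F_T(\lambda)|$. This proves the first claim. As $T\to\infty$, $\nu_T(y)$ tends
to the probability density $y^{-2}$. Fatou's lemma, applied to \eqref{poisson} along integers $T$,
gives a $y$ with $\liminf(-T^{-2}\log|F_T(\lambda(y))|)\le\Gamma/2$. This proves the second claim.
\end{proof}

We have $\Gamma\le8\mu$ for $L\ge2\mu$, and $\Gamma\to2\pi\mu$ as $L\to\infty$.

\section{Restart Scheme}\label{S5}

The rate of \eqref{best} requires $\dot x(0)=0$, whereas the rates of \cite{TT} hold for all
initial data. We remove this requirement by strong pulses of damping, in the spirit of
\cite{GGH}, after each of which $b$ grows again from almost zero. These restarts halve the
exponent, and this loss cannot be avoided.

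\begin{thm}[Optimal rate for arbitrary initial velocities]\label{T4}
There are coefficients satisfying \eqref{A}, independent of $\mu$, for which
\[
 W_{\rm all}(T)\le\e^{-(\frac12-\mathrm{o}(1))\mu T^2}\qquad(T\to\infty).
\]
Conversely, all coefficients satisfying \eqref{A} have
$\limsup_{T\to\infty}T^{-2}\log W_{\rm all}(T)\ge-\mu/2$.
\end{thm}

\begin{proof}
\emph{Upper bound.} Let $t_k=(k+1)!$ for $k\ge1$. Choose a smooth $b$, positive for $t>0$, with
$\dot b\le1$ and
\[
 b(t)=t\ \text{ on }[0,1],\qquad \dot b=1\ \text{ on }[t_k,t_{k+1}-1],\qquad
 \int_{t_k-1}^{t_k}\frac{\dd t}{b}\ge t_{k+1}^3 .
\]
This is done by letting $b$ fall to a sufficiently small value in each interval $[t_k-1,t_k]$.
Put $a=(1-\dot b)/b\ge0$, with $a=0$ on $[0,1]$. Write $J(t)=\int_1^t1/b$ and $B(t)=\int_1^tb$.

By \eqref{p}, $\dot p=-ap$, so $p(t)=b(t)\e^{-J(t)}\dot x(0)$ for $t\ge1$. For $0<\epsilon<1$,
Young's inequality and \eqref{PL} give
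\[
 \frac{\dd}{\dd t}(f-f_*)=\ip{\nabla f}{p}-b\|\nabla f\|^2
 \le-2(1-\epsilon)\mu b\,(f-f_*)+\frac{b\,\e^{-2J}}{2\epsilon}E(0).
\]
Since $b\le t$, $B\le t^2/2$, and $J(t)\ge t^3$ for $t\ge2$, the function $b\,\e^{2\mu B-2J}$ is
integrable. Together with $f(x(1))-f_*\le E(0)$, this gives
$W_{\rm all}(T)\le C_{\epsilon,\mu}\e^{-2(1-\epsilon)\mu B(T)}$. For $T\in[t_k,t_{k+1}]$ with $k\ge2$,
\[
 2B(T)\ge(t_k-t_{k-1}-1)^2+(T-t_k-1)_+^2\ge\tfrac12(T-t_{k-1}-2)^2
 =\bigl(\tfrac12-\mathrm{o}(1)\bigr)T^2 .
\]
As $\epsilon$ is arbitrary, the first claim follows.

\emph{Lower bound.} Let $\mu=1$ and fix $0<\theta\le1$. We define times $0=v_0<v_1<\cdots$, some
of which are stops. At each time, $r$ denotes $r_s$, where $s$ is the latest stop so far, or $s=0$
if there is none. Given $v_i$ with $r(v_i)\le1$, let $v_{i+1}$ be the first $t>v_i$ at which
\[
 \text{(i)}\quad r(t)=\e^\theta(t-v_i+1),\qquad\text{or}\qquad
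 \text{(ii)}\quad t\ge v_i+1\ \text{ and }\ r(t)\le1 .
\]
In case (i), \eqref{log} gives $b\le r$ at this first contact. By Lemma~\ref{L1} it is a
$\theta$-stop for $s$, and we reset $r$ to $r_{v_{i+1}}$. In both cases we then have
$r(v_{i+1})\le1$. Because $\dot r\le1+r^2$, the gaps $v_{i+1}-v_i$ are at least
$\min\{1,\arctan\e^\theta-\pi/4\}$.

Suppose that the sequence is finite. Then $1<r<\infty$ on some interval $[v,\infty)$, and
$0\le r_v<r$ there. By \eqref{lin} and \eqref{ric}, the function $A=\phi_v+\dot\phi_v/r$ satisfies
$\dot A=-A/r$ and $A(v)=1$. Hence $\phi_v(T)\ge A(T)\ge\e^{-(T-v)}$. Since $\phi_v$ solves
\eqref{lin} on all of $[0,\infty)$, $W_{\rm all}$ decays at most exponentially.

Suppose that the sequence is infinite, and take $T=2v_i$. Integrating the bound given by (i) over
the two halves of $[0,T]$ yields $\int_0^Tr\le\e^\theta(T^2/4+T)$. There are $\mathrm{O}(T)$ stops
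in $[0,T]$, so Proposition~\ref{P} gives
\[
 \log W_{\rm all}(T)\ge\log W(T)\ge-\tfrac12\e^\theta T^2-\mathrm{O}(T\log T).
\]
In either case the upper limit is at least $-\e^\theta/2$. Now let $\theta\to0$.
\end{proof}

\section{Conclusion}\label{S6}

We have determined how much a Hessian term can accelerate the two classes of systems studied in
\cite{Kamijima,TT}. In the first-order class, the optimal exponent is twice that of
\cite[Theorem 7]{TT}. In the second-order class under \eqref{A}, the optimal exponent is $\mu t^2$
from rest and $\mu t^2/2$ for arbitrary initial velocities. The exponential rates found there by
earlier searches thus reflect limits of those searches.

The sharp constant in front of $t^2$ remains open in two cases: when $L$ is fixed, and when $b$
may vanish at positive times. For solutions from rest, Theorems~\ref{T2} and~\ref{T3} place it in
$[\mu,\Gamma]$ and $[\mu,2\pi\mu]$, respectively.

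\appendix

\section{Weak Solutions}\label{AppA}

Our construction uses functions with corners, which are smoothed at the end. We handle them by a
first-order reformulation of the kind introduced in \cite{AABR}. In this appendix,
$f=\frac12\|\cdot\|^2+\Psi$ with $\Psi$ convex and Lipschitz.

A \emph{weak solution} on $[s,T]$ consists of Lipschitz functions $x,p$ and a bounded measurable
function $g$ such that, almost everywhere,
\begin{equation}\label{weak}
 g\in\partial f(x),\qquad \dot x=p-bg,\qquad \dot p=-a\dot x+(\dot b-1)g .
\end{equation}
Classical solutions of \eqref{second} are weak solutions. More generally, on an interval where $x$
is $C^2$ and $g$ is $C^1$, the last two equations say that $p=\dot x+bg$ and
\begin{equation}\label{piece}
 \ddot x+a\dot x+b\dot g+g=0 .
\end{equation}
Weak solutions can be joined whenever $x$ and $p$ agree at the junction.

\begin{lem}[Stability and existence]\label{L2}
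Let $0<s<T$.
\begin{enumerate}
\item[(i)] Let $(x,p,g)$ and $(\tilde x,\tilde p,\tilde g)$ be weak solutions on $[s,T]$ for $f$ and
$\tilde f$, where $|f-\tilde f|\le\epsilon$ everywhere. Then
$H=\|x-\tilde x\|^2+\|p-\tilde p\|^2$ satisfies $H(t)\le C(H(s)+\epsilon)$, where $C$ depends only
on $a,b,s,T$.
\item[(ii)] For all $x_0,v_0$ and $g_0\in\partial f(x_0)$, there is a weak solution with $x(s)=x_0$,
$p(s)=v_0+b(s)g_0$, and $f(x(t))\le f(x_0)+\frac12\|v_0\|^2$ on $[s,T]$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\kappa=(1-\dot b)/b$ and $z=p-(\kappa-a)x$. Then \eqref{weak} gives
$\dot z=-\kappa p-(\dot\kappa-\dot a)x$, which does not contain $g$. The two subgradient inequalities
give $\ip{g-\tilde g}{x-\tilde x}\ge-2\epsilon$. Therefore $H_1=\|x-\tilde x\|^2+\|z-\tilde z\|^2$
satisfies $\dot H_1\le C_1(H_1+\epsilon)$. Since $H_1$ is comparable to $H$, Gronwall's inequality
proves the claim.

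(ii) Mollifying $\Psi$ gives smooth $1$-strongly convex functions $f_\epsilon$ with
$|f_\epsilon-f|\le\epsilon$. Start a classical solution $x_\epsilon$ with velocity $v_0$ at the
minimizer of $f_\epsilon-\ip{g_0}{\cdot}$. The gradient of $f_\epsilon$ there is $g_0$, and this point
tends to $x_0$ by strong convexity. The energy is non-increasing, so the solution exists on $[s,T]$,
and $x_\epsilon$, $\dot x_\epsilon$, and $g_\epsilon=\nabla f_\epsilon(x_\epsilon)$ are uniformly
bounded. By (i), $(x_\epsilon,p_\epsilon)$ converges uniformly. Along a subsequence, $g_\epsilon$
converges weak-$*$ in $L^\infty$.

The linear equations in \eqref{weak} and the bound on $f_\epsilon(x_\epsilon)$ pass to the limit. So
does the inequality $f_\epsilon(y)\ge f_\epsilon(x_\epsilon)+\ip{g_\epsilon}{y-x_\epsilon}$,
integrated against non-negative functions of time. Taking $y$ in a countable dense set gives
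$g\in\partial f(x)$ almost everywhere.
\end{proof}

\section{Proof of Proposition~\ref{P}}\label{AppB}

If $m=0$, take $f(x)=x^2/2$. Suppose that $m\ge1$, and define
\[
 w_m=\phi_{s_m}(T),\qquad w_{j-1}=\frac{\theta_j\,\phi_{s_{j-1}}(s_j)}{128(1+T-s_j)}\,w_j ,
\]
so that $w_0$ is the right-hand side of \eqref{product}. For $j<m$, let $u_j\ge s_j$ be the first time
at which $r_{s_j}=b$. It exists and strictly precedes the time $\tau$ in Definition~\ref{stop}. Since
$r_{s_j}\le b$ on $[s_j,u_j]$, we have
\begin{equation}\label{ru}
 r_{s_j}(u_j)\le u_j-s_j .
\end{equation}
For $t\ge s_j$, let $\xi_j=\phi_{s_j}/\phi_{s_j}(u_j)$ up to the first zero of $\phi_{s_j}$, and
$\xi_j=0$ afterwards. This function is non-increasing.

We prove the following claim by downward induction on $j=m-1,\dots,0$.

\medskip\noindent\textbf{Claim.}
There are a function $f_j(x)=\frac12\|x-e_1\|^2+\Psi_j(x)$ on $\R^{2(m-j)}$, with minimizer $x_{j,*}$,
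and a weak solution $(x_j,p_j,g_j)$ for $f_j$ on $[u_j,T]$ with these properties.
\begin{enumerate}
\item[(C1)] $\Psi_j$ is non-negative, convex, and Lipschitz, and it vanishes in a neighborhood of
$\{ye_1:y\le0\}$.
\item[(C2)] $x_j=(1-\xi_j)e_1$ near $u_j$. In particular, $x_j(u_j)=0$, and $p_j(u_j)=0$ by the choice
of $u_j$.
\item[(C3)] $\ip{e_1}{x_j(t)}\le2(1-\xi_j(t))$ on $[u_j,T]$.
\item[(C4)] $\|x_j(T)-x_{j,*}\|\ge w_j/\phi_{s_j}(u_j)$.
\end{enumerate}

Fix $j$, and write $u=u_j$, $\sigma=s_{j+1}$, $\theta=\theta_{j+1}$, $\xi=\xi_j$, and $r=r_{s_j}$. We
first construct a path $X$ in $\R^2$ with subgradients $G$.

\subsection{Deflection}

Take $\tau$ and $\rho$ from Definition~\ref{stop}. The function $\eta(t)=\exp(-\int_\tau^t\rho)$ solves
\eqref{lin} on $[\tau,\sigma]$. Put
\[
 R=1+T-\sigma,\qquad \epsilon=1-\frac{\rho(\sigma)}{r(\sigma)},\qquad q=\frac{\theta}{32R\epsilon},
 \qquad d=\frac{q\,\xi(\sigma)}{\eta(\sigma)},\qquad D=(d,d).
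\]
Since $\epsilon\ge1-\e^{-\theta/2}\ge\theta/4$, we have $q\le1/(8R)\le1/8$. Define
\begin{align*}
 X&=(1-\xi)e_1, & G&=-\xi e_1 &&\text{on }[u,\tau),\\
 X&=(1-\xi)e_1-(1-\eta)D, & G&=-\xi e_1+\eta D &&\text{on }[\tau,\sigma].
\end{align*}
Both pieces solve \eqref{piece}. At $\tau$, $G$ jumps by $D$ and $\dot X$ jumps by $-b(\tau)D$, so
$\dot X+bG$ is continuous. The velocity is $\dot X=r\xi\,(1-k,-k)$, where $k=0$ before $\tau$ and
$k=d\rho\eta/(r\xi)$ afterwards. As $\rho<r$, the ratio $\eta/\xi$ increases, and thus $0\le k\le q$.

Let $k_\sigma=k(\sigma)=q(1-\epsilon)$ and $N=\|(1-k_\sigma,k_\sigma)\|\in[\frac78,1]$. Define an
orthonormal pair $\bn,\bv$ and a tilted vector $\bw$ by
\[
 \bn=\frac{(1-k_\sigma,-k_\sigma)}N,\qquad \bv=-\frac{(k_\sigma,1-k_\sigma)}N,\qquad \bw=\bv+2q\bn .
\]
For every $k\in[0,q]$,
\begin{equation}\label{angles}
 \ip{(1-k,-k)}{\bn}\ge\frac3{4N},\qquad \ip{(1-k,-k)}{\bv}=\frac{k-k_\sigma}N,\qquad
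 \ip{(1-k,-k)}{D}\ge\frac{3d}4 .
\end{equation}
In particular, $\ip{(1-k,-k)}{\bw}\ge q/(2N)>0$. Hence $\ip DX$, $\ip\bn X$, and $\ip\bw X$ strictly
increase on $[u,\sigma]$, and $D,\bn,\bw$ have positive first coordinates. Taking $k=q$ in
\eqref{angles} gives
\begin{equation}\label{alpha}
 -G(\sigma-)=P\bn+\alpha\bv,\qquad P\ge\frac34\xi(\sigma),\qquad
 \frac{\theta\xi(\sigma)}{32R}\le\alpha=\frac{q\epsilon\,\xi(\sigma)}N\le\frac{\theta\xi(\sigma)}{28}.
\end{equation}

Let $\mathcal B$ be the closed disc with center $X(\sigma)$ and radius $\alpha$. By
Definition~\ref{stop}, $\xi(\tau)-\xi(\sigma)\ge\theta\xi(\sigma)/2\ge14\alpha$. Thus \eqref{angles}
gives $\ip D{X(\sigma)-X(\tau)}\ge\frac{21}2d\alpha>\|D\|\alpha$. Also $\ip{e_1}{X}\le1-\xi$ on
$[u,\sigma]$ and $\alpha\le1-\xi(\sigma)$. Consequently,
\begin{equation}\label{ball}
 \ip D{y-X(\tau)}>0\quad\text{and}\quad\ip{e_1}y\le2(1-\xi(\sigma))\qquad(y\in\mathcal B).
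\end{equation}
We shall keep $X(t)\in\mathcal B$ for $t\ge\sigma$, which then implies (C3).

\subsection{Impact}

For a large constant $M$, define
\[
 F(y)=\tfrac12\|y-e_1\|^2+\ip D{y-X(\tau)}_++M\ip\bn{y-X(\sigma)}_+ .
\]
The monotonicity above shows that $G\in\partial F(X)$ on $[u,\sigma)$. The velocity just before
$\sigma$ is $V\bn$, where $V=Nr(\sigma)\xi(\sigma)$. While $\phi_\sigma>0$, continue the path by
\begin{equation}\label{slide}
 X=X(\sigma)+\alpha(1-\phi_\sigma)\bv,\qquad G=-\alpha\phi_\sigma\bv+\zeta\bn,\qquad
 \zeta(t)=\Bigl(\frac V{b(\sigma)}-P\Bigr)\exp\Bigl(-\int_\sigma^t\frac1b\Bigr).
\end{equation}
This path stays in $\mathcal B$ and solves \eqref{piece}, since $b\dot\zeta+\zeta=0$. The value of
$\zeta(\sigma)$ makes $\dot X+bG$ continuous at $\sigma$.

By \eqref{ball}, the first two terms of $F$ have gradient $-P\bn-\alpha\phi_\sigma\bv$ along
\eqref{slide}. The number $P+\zeta$ lies between $P$ and $V/b(\sigma)$, and
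$V/b(\sigma)\ge\frac7{16}\xi(\sigma)$ because $b(\sigma)\le2r(\sigma)$. For
$M\ge\max\{P,V/b(\sigma)\}$ we therefore have
\begin{equation}\label{mult}
 \alpha\le P+\zeta(t)\le M\qquad(t\ge\sigma),
\end{equation}
so $G\in\partial F(X)$ along \eqref{slide}.

If $j=m-1$, take $f_j=F$ and follow \eqref{slide} until $T$. Properties (C1)--(C3) hold by
construction. The minimizer of $F$ is $X(\sigma)+\alpha\bv$, whose distance from $X(T)$ is
$\alpha w_m$. By \eqref{alpha}, this proves (C4).

\subsection{Transfer to New Coordinates}

Suppose that $j<m-1$. Follow \eqref{slide} until $u'=u_{j+1}$, and put
\[
 \beta=\tfrac12\alpha\phi_\sigma(u'),\qquad \delta=\tfrac12\beta,\qquad
 Y=X(u')+\beta\bv=X(\sigma)+(\alpha-\beta)\bv .
\]
For $(y,z)\in\R^2\times\R^{2(m-j-1)}$, let $S(y,z)=\beta\ip\bw{y-X(u')}-\delta\ip{e_1}z$ and
\[
 f_j(y,z)=F(y)+\tfrac12\|z\|^2+S(y,z)_++M\ip\bw{y-Y}_++\delta^2\Psi_{j+1}(z/\delta).
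\]
As $\ip\bw X$ increases on $[u,u']$, the last three terms vanish at $(X(t),0)$ on this interval.
They are non-negative, so $0$ is a subgradient of each. Hence $x_j=(X,0)$ is a weak solution on
$[u,u']$, and (C2) holds. On $\{ye_1:y\le0\}$ the four arguments of $(\cdot)_+$ are strictly
negative, and $\Psi_{j+1}$ vanishes near $0$. This gives (C1).

Replace $\ip D{y-X(\tau)}_+$ and $S_+$ in $f_j$ by their arguments. The result is a convex minorant
of $f_j$ that agrees with $f_j$ wherever
\begin{equation}\label{active}
 y\in\mathcal B\quad\text{and}\quad S(y,z)\ge0 .
\end{equation}
At such points its subgradients are subgradients of $f_j$. Up to a constant, the minorant equals
$\tilde F(y)+\delta^2f_{j+1}(z/\delta)$, where
\[
 \tilde F(y)=\tfrac12\|y-Y\|^2-(P-2q\beta)\ip\bn{y-Y}+M\ip\bn{y-Y}_++M\ip\bw{y-Y}_+ .
\]
Since $0\le P-2q\beta\le M$, we have $\tilde F(y)\ge\frac12\|y-Y\|^2$ and $\tilde F(Y)=0$. We now
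solve the two decoupled problems on $[u',T]$ and then check \eqref{active}.

For the second variable, take $Z=\delta x_{j+1}$. By (C2) for $j+1$, it joins the constant solution
$0$ at $u'$. For the first variable, take
\[
 X=Y-\beta\xi_{j+1}\bv,\qquad G=-\beta\xi_{j+1}\bv+\zeta\bn
\]
until $T$ or the first zero $\omega$ of $\xi_{j+1}$, whichever comes first. This solves \eqref{piece},
and $G\in\partial\tilde F(X)$ because $0\le P-2q\beta+\zeta\le M$ by \eqref{mult}. At $u'$, the
$\bv$-component of $\dot X+bG$ vanishes on both sides, since $r_\sigma(u')=b(u')$. The $\bn$-component
is continuous as well.

If $\omega<T$, the path reaches $Y$ with velocity $U\bv$, where $U>0$. The quantity
$\dot\xi_{j+1}^2+\xi_{j+1}^2$ is non-increasing on $[u',\omega)$, so \eqref{ru} gives $U\le\beta R$.
At $\omega$ we can write
\[
 \dot X+bG=-2qU\bn+b(\omega)g_0,\qquad g_0=\zeta(\omega)\bn+\frac U{b(\omega)}\bw .
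\]
Neither $U$ nor $\omega$ depends on $M$, so we may assume $M\ge U/b(\omega)$. Then
$g_0\in\partial\tilde F(Y)$. Lemma~\ref{L2}(ii), with $v_0=-2qU\bn$, continues $X$ as a weak solution
for $\tilde F$ with
\[
 \|X(t)-Y\|\le2qU\le\beta/4\qquad(\omega\le t\le T).
\]

In all cases $X\in\mathcal B$ on $[u',T]$. As $\|\bw\|\le2$, we also have
$\ip\bw{X-X(u')}\ge\frac\beta2(1-\xi_{j+1})$ there. Property (C3) for $j+1$ now gives
\[
 S(X,Z)\ge\Bigl(\frac{\beta^2}2-2\delta^2\Bigr)(1-\xi_{j+1})=0 .
\]
Thus \eqref{active} holds, $x_j=(X,Z)$ is a weak solution for $f_j$, and (C3) follows from \eqref{ball}.

The minorant is minimized at $(Y,\delta x_{j+1,*})$. Since $f_{j+1}\ge0$ and $f_{j+1}(0)=\frac12$,
strong convexity gives $\|x_{j+1,*}\|\le1$. Hence $S\ge\beta^2-\delta^2>0$ at this point, so it
satisfies \eqref{active} and minimizes $f_j$. By (C4) for $j+1$ and \eqref{alpha},
\[
 \|x_j(T)-x_{j,*}\|\ge\frac{\delta\,w_{j+1}}{\phi_\sigma(u')}=\frac{\alpha\,w_{j+1}}4
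 \ge\frac{\theta\xi(\sigma)}{128R}\,w_{j+1}=\frac{w_j}{\phi_{s_j}(u_j)} .
\]
This proves (C4) and completes the induction.

\subsection{Smoothing}

Extend $x_0$ to $[0,u_0]$ by the formula $(1-\xi_0)e_1$. It starts from rest, and
$f_0(x_0(0))=\frac12\phi_0(u_0)^{-2}$. By (C1) and (C2), there is $s\in(u_0,T)$ such that, on $[0,s]$,
$x_0$ is a classical solution lying in the interior of the zero set of $\Psi_0$.

Mollify $\Psi_0$ with a non-negative kernel supported in a ball of small radius $h$. The resulting
functions $f^h$ are non-negative, $C^\infty$, and $1$-strongly convex, have bounded Hessians, and
converge uniformly to $f_0$. They coincide with $f_0$ near $x_0([0,s])$, so their solutions $x^h$ from
rest at $x_0(0)$ equal $x_0$ on $[0,s]$. Lemma~\ref{L2}(i) gives $x^h(T)\to x_0(T)$, and the minimizers
$x^h_*$ converge to $x_{0,*}$ by strong convexity. Finally, \eqref{PL} and (C4) yield
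\[
 W(T)\ge\liminf_{h\to0}\frac{f^h(x^h(T))-\min f^h}{f^h(x^h(0))-\min f^h}
 \ge\phi_0(u_0)^2\,\|x_0(T)-x_{0,*}\|^2\ge w_0^2 .
\]
This is \eqref{product}.\qed

\end{document}
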